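# Sharp Marginal Error of the Approximate Reflection Coupling and its Application to Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki's approximate reflection coupling (ARC) uses one Brownian motion to pass from synchronous to reflection coupling across a layer of width $\varepsilon$. For $\varepsilon>0$ its second component has the wrong law. We determine the order of this error in Wasserstein distance on path space, in every dimension and for functional drift terms. A cutoff vanishing to order $k$ gives $\varepsilon^{k/(2k-1)}$, and the standard $C^\infty$ cutoff gives $\sqrt\varepsilon/\log(1/\varepsilon)$. Thus smoother cutoffs converge more slowly. Co-adapted comparisons cannot improve on $\sqrt\varepsilon$, so the proof uses a non-adapted Gaussian approximation of vector martingales. We also identify the first-order term of the error. For non-convex Langevin dynamics, the same order holds uniformly in time and persists in the long run.

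*Keywords:* Reflection Coupling; Stochastic Differential Equation; Wasserstein Distance; Strong Approximation

## 1. Introduction

A coupling is useful for comparing two laws because its marginals are exactly those laws. For stochastic differential equations (SDEs) with additive noise, the reflection coupling of Lindvall and Rogers [11] yields contraction without convexity [5, 6]. If the two drift terms differ, the processes separate again after meeting, and the reflection must be switched off near the diagonal. In [5, 7] this is done with a second, independent Brownian motion, which keeps the marginals exact.

Suzuki [13] introduced a construction with a single Brownian motion. Given $dX_t=v_t\,dt+\sigma\,dW_t$, the ARC is the strong solution of

$$dY^{(\varepsilon)}_t=G(t,Y^{(\varepsilon)})\,dt+\sigma\Big(I-2h\big(|X_t-Y_t^{(\varepsilon)}|/\varepsilon\big)e_te_t^\top\Big)dW_t,\qquad Y_0^{(\varepsilon)}=Y_0. \tag{1.1}$$

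Here $e_t$ is the direction of $X_t-Y^{(\varepsilon)}_t$, and the cutoff $h$ rises from $0$ to $1$ on $[1,2]$. The ARC is applied to stochastic gradient Langevin dynamics in [13] and to simulated annealing in [14].

The identity and a reflection have different determinants, so no continuous path of orthogonal matrices joins them. The noise in (1.1) is therefore not Brownian. Theorem 2.2 of [13] shows that the resulting error disappears as $\varepsilon\to0$, but gives no rate. We ask how far the ARC is from being a coupling.

The answer is not the width $\varepsilon$ of the layer. The pair spends a time of order one near the inner edge of the layer, where the noise in the difference is weak. If $h(1+u)\approx u^k$, drift and diffusion balance at $u^{2k-1}\approx\varepsilon$. At that point a fraction of order $\varepsilon^{k/(2k-1)}$ of the variance of $Y^{(\varepsilon)}$ is missing.

Our first main result, Theorem 2.3, shows that the Wasserstein error on path space has the same order as this missing variance. The difficulty is to avoid a square root, which would appear if the variance were restored by adding noise or by a time change. Our second result, Theorem 2.4, gives the leading term of the error. Our third, Theorem 2.6, treats Langevin dynamics on the whole time axis.

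Section 2 contains the statements, and Sections 3, 4 and 5 prove the three theorems in turn. The Appendix computes the rate function and states the results quoted from elsewhere.

## 2. Main Result

Fix $T,\sigma>0$ and put $\kappa=2\sigma^2$. Let $W$ be a $d$-dimensional Brownian motion for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. We write $|\cdot|$ for the Euclidean and operator norms, $\preceq$ for the order of symmetric matrices, and $\|\varphi\|_t=\sup_{s\le t}|\varphi(s)|$. Let $X_0,Y_0$ be $\mathcal F_0$-measurable, and let the process $v$ and the functional $G$ be progressively measurable.

**Assumption 2.1.**

1. $X_0$, $Y_0$ and $\|v\|_T$ have moments of all orders. For some $K$ and all $t\le T$,
$$|G(t,\varphi)-G(t,\psi)|\le K\|\varphi-\psi\|_t,\qquad |G(t,\varphi)|\le K(1+\|\varphi\|_t).$$
2. $h:\mathbb R\to[0,1]$ is nondecreasing and has a Hölder continuous derivative. It vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.

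For a continuous path $\omega$, let $\mathcal I(y,\omega)$ be the solution of $\varphi(t)=y+\int_0^tG(s,\varphi)ds+\sigma\omega(t)$. The target process is $Y=\mathcal I(Y_0,W)$. The ARC is $Y^{(\varepsilon)}=\mathcal I(Y_0,M^{(\varepsilon)})$, where $\sigma M^{(\varepsilon)}$ is the martingale part of (1.1).

Our rate function is

$$\gamma(x)=\frac x\kappa\int_1^2\frac{\exp(-xS(u))}{h(u)}\,du,\qquad S(u)=\frac1\kappa\int_u^2\frac{dy}{h(y)^2}. \tag{2.1}$$

We abbreviate $\gamma_\varepsilon=\gamma(\varepsilon)$.

**Proposition 2.2.** *The function $\gamma(x)$ is nondecreasing and $\gamma(x)/x$ is nonincreasing. As $\varepsilon\to0$, the following hold.*

1. *$\gamma_\varepsilon=o(\sqrt\varepsilon)$, and $\gamma_\varepsilon\ge c\varepsilon^{\theta_0}$ for some $c>0$ and $\theta_0\in(1/2,1)$.*
2. *If $h(1+u)\sim c_0u^k$ as $u\downarrow0$, with $k>1$, then*
$$\gamma_\varepsilon\sim c_0\,\Gamma(1-\theta)\Big(\frac{\varepsilon}{\kappa c_0^2(2k-1)}\Big)^{\theta},\qquad\theta=\frac k{2k-1}.$$
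3. *If $h(1+u)\sim c_0\exp(-1/u)$, then $\gamma_\varepsilon\sim\sqrt{\pi\varepsilon}/(\sigma\log(1/\varepsilon))$.*
4. *If $h(1+u)=O(u^k)$ with $k>1$, then $\gamma_\varepsilon=O(\varepsilon^\vartheta)$ fails for every $\vartheta>k/(2k-1)$. In particular, no $C^\infty$ cutoff achieves an exponent above $1/2$.*

Let $\mathcal W_p(Y^{(\varepsilon)},Y)$ be the $p$-Wasserstein distance between the two laws on $C([0,T];\mathbb R^d)$ with the supremum norm. We also consider the co-adapted distance

$$\mathcal A_\varepsilon=\inf_{\hat W}E\big[\|Y^{(\varepsilon)}-\mathcal I(Y_0,\hat W)\|_T^2\big]^{1/2},$$

where $W$ and $\hat W$ must both be Brownian motions for one extension of $\{\mathcal F_t\}$.

For lower bounds we use the condition

$$X_0=Y_0,\qquad P(\|X-Y\|_T>0)>0. \tag{N}$$

If $X_0=Y_0$ and (N) fails, then $Y^{(\varepsilon)}=X=Y$ on $[0,T]$ and there is no error.

**Theorem 2.3.** *Under Assumption 2.1, there is $C<\infty$ such that, for all small $\varepsilon$,*

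$$\mathcal W_2(Y^{(\varepsilon)},Y)\le C\gamma_\varepsilon,\qquad \mathcal A_\varepsilon\le C\sqrt\varepsilon .$$

*If (N) also holds, there is $c>0$ such that, for all small $\varepsilon$,*

$$\mathcal W_1(Y^{(\varepsilon)},Y)\ge c\gamma_\varepsilon,\qquad \mathcal A_\varepsilon\ge c\sqrt\varepsilon .$$

For example, the cubic cutoff $h(1+u)=3u^2-2u^3$ has an error of exact order $\varepsilon^{2/3}$.

For the leading term, let $a_t=v_t-G(t,Y^{(\varepsilon)})$ be the difference of the drift terms.

**Theorem 2.4.** *In addition to Assumption 2.1, suppose that $\gamma(\varepsilon x)/\gamma_\varepsilon\to x^\theta$ for all $x>0$, as in Proposition 2.2 (2) and (3). Put $\Pi(a)=|a|^{\theta-2}aa^\top$, $\Pi(0)=0$, and*

$$\Xi^{(\varepsilon)}_t=\int_0^t\mathbf 1\{|X_s-Y^{(\varepsilon)}_s|\le2\varepsilon\}\,\Pi(a_s)\,dW_s .$$

*On an extension of the probability space there are Brownian motions $B^{(\varepsilon)}$, independent of $\mathcal F_0$, such that*

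$$E\big[\|M^{(\varepsilon)}-B^{(\varepsilon)}+2\gamma_\varepsilon\Xi^{(\varepsilon)}\|_T^2\big]^{1/2}=o(\gamma_\varepsilon). \tag{2.2}$$

*Under (N), $\liminf_{\varepsilon\to0}E|\Xi_T^{(\varepsilon)}|^2>0$. If $\Phi$ is a Lipschitz functional and $\Psi=\Phi\circ\mathcal I$ has a jointly continuous Fréchet derivative $D_\omega\Psi$, then*

$$E\Phi(Y^{(\varepsilon)})-E\Phi(Y)=-2\gamma_\varepsilon E\big[D_\omega\Psi(Y_0,M^{(\varepsilon)})\,\Xi^{(\varepsilon)}\big]+o(\gamma_\varepsilon). \tag{2.3}$$

So, while the two processes are together, the ARC damps the noise in the direction of the drift difference. The damping is a fractional power of that difference.

We next specialize to the non-convex Langevin dynamics of [13, Section 4].

**Assumption 2.5.** The cutoff satisfies Assumption 2.1 (2), and $X_0,Y_0$ have moments of all orders. Moreover $\sigma=\sqrt{2/\beta}$, $v_t=-\nabla F_1(X_t)$ and $G(t,\varphi)=-\nabla F_2(\varphi(t))$. Each $\nabla F_i$ is Lipschitz and satisfies $\langle\nabla F_i(x),x\rangle\ge m|x|^2-b$ for some $m,b>0$.

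Let $\mathcal H$ be the class of functions with $|f(x)-f(y)|\le(1+|x|+|y|)|x-y|$. It contains a positive multiple of every loss with Lipschitz gradient. Put

$$\mathcal D_\varepsilon(t)=\sup_{f\in\mathcal H}|Ef(Y_t^{(\varepsilon)})-Ef(Y_t)|.$$

**Theorem 2.6.** *Under Assumption 2.5, if $\nabla F_1\not\equiv\nabla F_2$, there are $c,C>0$ such that, for all small $\varepsilon$,*

$$c\gamma_\varepsilon\le\limsup_{t\to\infty}\mathcal D_\varepsilon(t)\le\sup_{t\ge0}\mathcal D_\varepsilon(t)\le C\gamma_\varepsilon .$$

We know of no earlier rate for the ARC. The bound $\mathcal A_\varepsilon\le C\sqrt\varepsilon$ can be extracted from the occupation estimate in the proof of [13, Lemma 3.3]. By Proposition 2.2 (1), it never gives the true order of $\mathcal W_2$. General functional limit estimates such as [2] are expressed through the total error in quadratic variation. That quantity alone cannot give better than its square root, here $\sqrt{\gamma_\varepsilon}$.

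Assumption 2.1 is stronger than that of [13], which allows singular finite-variation parts, fewer moments and arbitrary $C^1$ cutoffs. It covers the drift terms of all three applications in [13] when the initial value has all moments. Theorem 2.3 determines the order of the distance from $\mathcal L(X,Y^{(\varepsilon)})$ to the set of true couplings. For the distance to a particular limit coupling it gives a lower bound only.

## 3. Proof of First Main Result

We first estimate the missing variance on short time windows by solving a Poisson equation in the layer, as in averaging theory [12]. We then prove a Gaussian approximation for martingales whose missing variance is spread evenly in time. Theorem 2.3 follows by combining the two.

### 3.1. Auxiliary lemmas

We suppress $\varepsilon$ and write

$$Z=X-Y^{(\varepsilon)},\quad r_t=\max\{|Z_t|,\varepsilon\},\quad e_t=Z_t/r_t,\quad h_t=h(r_t/\varepsilon),\quad\chi_t=\mathbf 1\{r_t\le2\varepsilon\},$$

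$$\alpha_t=\mathbf 1\{|Z_t|>\varepsilon\}\langle e_t,a_t\rangle,\qquad\mu_t=|a_t|-\alpha_t\ge0 .$$

This $e_t$ is the unit vector of (1.1) whenever $h_t\neq0$. For $M=M^{(\varepsilon)}$ we have

$$d\langle M\rangle_t=(I-A_t)\,dt,\qquad A_t=4\chi_t(h_t-h_t^2)\,e_te_t^\top. \tag{3.1}$$

By Gronwall's lemma, every moment of $\|a\|_T$ is bounded uniformly in $\varepsilon$. By Kolmogorov's criterion, $\{Y^{(\varepsilon)}\}$ is tight. Constants $c,C$ never depend on $\varepsilon$.

**Lemma 3.1.** *We have*

$$dr_t=\alpha_t\,dt+2\sigma h_t\langle e_t,dW_t\rangle,\qquad de_t=r_t^{-1}(a_t-\alpha_te_t)\,dt .$$

*Both $|a_t-\alpha_te_t|^2$ and $\big|a_t-|a_t|e_t\big|^2$ are at most $4|a_t|\mu_t$.*

*Proof.* The noise in $dZ_t=a_tdt+2\sigma h_te_t\langle e_t,dW_t\rangle$ is radial. Hence, for $g\in C^2$ constant on $[0,\varepsilon]$,

$$dg(|Z_t|)=g'(|Z_t|)\big(\alpha_tdt+2\sigma h_t\langle e_t,dW_t\rangle\big)+\kappa h_t^2g''(|Z_t|)\,dt .$$

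Take $g_n\to\max\{\cdot,\varepsilon\}$ with $g_n'\to\mathbf 1_{(\varepsilon,\infty)}$ boundedly and $0\le g_n''\le2n\mathbf 1_{(\varepsilon,\varepsilon+1/n)}$. On this interval $h(\cdot/\varepsilon)^2=O(n^{-2})$, so the last term vanishes in the limit. This gives $dr$.

In Itô's formula for $Z/r$, the martingale terms cancel, and so do the second-order terms. This gives $de$.

If $|Z_t|>\varepsilon$, the two squares equal $|a_t|^2-\alpha_t^2$ and $2|a_t|\mu_t$. Otherwise $\mu_t=|a_t|$ and $|e_t|\le1$. The inequalities follow in both cases. ∎

**Lemma 3.2.** *For every interval $J\subset[0,T]$ and $\rho\ge\varepsilon$,*

$$\Big|\kappa E\int_Jh_t^2\mathbf 1\{r_t\le\rho\}dt-E\int_J(\rho-r_t)^+\alpha_t\,dt\Big|\le\frac{\rho^2}2. \tag{3.2}$$

*In particular, for $\rho\le1$,*

$$E\int_J\chi_th_t^2\,dt\le C\varepsilon(\varepsilon+|J|),\qquad E\int_0^T\mathbf 1\{2\varepsilon<r_t\le\rho\}dt\le C\rho. \tag{3.3}$$

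*Proof.* Apply the Itô–Tanaka formula to $\frac12((\rho-r_t)^+)^2$. ∎

**Lemma 3.3.** *For each $x>0$ there is a convex $C^1$ function $\phi_x$ on $[\varepsilon,\infty)$, vanishing on $[2\varepsilon,\infty)$, such that*

$$0\le-\phi_x'\le\gamma(\varepsilon x)/x,\qquad0\le\phi_x\le\varepsilon\gamma(\varepsilon x)/x,$$

$$\chi_t\{h_t-\gamma(\varepsilon x)\}dt=d\phi_x(r_t)-\phi_x'(r_t)(\alpha_t-x)dt-2\sigma\phi_x'(r_t)h_t\langle e_t,dW_t\rangle. \tag{3.4}$$

*Consequently, for every interval $J\subset[0,T]$ and $p\ge1$,*

$$\Big\|\int_J\operatorname{tr}A_t\,dt\Big\|_{L^p}\le C_p\gamma_\varepsilon(\varepsilon+|J|), \tag{3.5}$$

$$E\int_J\operatorname{tr}A_t\,dt\ge4\gamma_\varepsilon E\int_J\chi_t\big(\min\{1,|a_t|\}-\mu_t\big)dt-C\varepsilon(1+|J|). \tag{3.6}$$

*Proof.* Since $h$ is Lipschitz, $S$ is a decreasing bijection from $(1,2]$ onto $[0,\infty)$. Put

$$H=h\circ S^{-1},\qquad\gamma(y;s)=\int_0^\infty y\exp(-ys')H(s+s')\,ds'. \tag{3.7}$$

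Then $\gamma(y;0)=\gamma(y)$, the function $\gamma(y;\cdot)$ decreases to $0$, and $\partial_s\gamma(y;s)=y\{\gamma(y;s)-H(s)\}$. On $[\varepsilon,2\varepsilon]$ define

$$\phi_x'(r)=\frac{\gamma(\varepsilon x;S(r/\varepsilon))-\gamma(\varepsilon x)}x,$$

with $S(1)=\infty$. This derivative is absolutely continuous and nondecreasing, and the stated bounds hold. Differentiation gives

$$\kappa h(r/\varepsilon)^2\phi_x''(r)+x\phi_x'(r)=h(r/\varepsilon)-\gamma(\varepsilon x).$$

This remains true at $r=\varepsilon$ if the first term is read as $0$. The Itô–Tanaka formula and the occupation times formula give (3.4).

Take $x=1$. Since $0\le-\phi_1'(r_t)\le\gamma_\varepsilon\chi_t$,

$$\gamma_\varepsilon\chi_t\min\{1,\alpha_t\}\le\gamma_\varepsilon\chi_t-\phi_1'(r_t)(\alpha_t-1)\le\gamma_\varepsilon\chi_t\max\{1,\alpha_t\}.$$

The left inequality, together with (3.1), (3.3) and (3.4), gives (3.6). By the right inequality, every stopping time $\tau$ with values in $J$ satisfies

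$$E\Big[\int_\tau^{\sup J}\chi_th_t\,dt\,\Big|\,\mathcal F_\tau\Big]\le\gamma_\varepsilon E\big[\varepsilon+|J|(1+\|a\|_T)\,\big|\,\mathcal F_\tau\big].$$

Lemma A.1 now gives (3.5). ∎

With $\theta_0$ from Proposition 2.2, fix

$$\eta=(1-\theta_0)/3<1/6,\qquad w=\varepsilon^{1-\eta},\qquad J_i=[iw,(i+1)w).$$

We call the $J_i$ windows. For a process $\xi$, let $\bar\xi$ be its average over the preceding window:

$$\bar\xi_t=\frac1w\int_{J_{i-1}}\xi_s\,ds\quad(t\in J_i,\ i\ge1),\qquad\bar\xi_t=0\quad(t\in J_0).$$

The next lemma shows that, near the diagonal, $Z$ points in the direction of $a$.

**Lemma 3.4.** *If $J=[s,t]$ and $q$ is an integrable $\mathcal F_s$-measurable vector, then*

$$E\int_J\chi_u\mu_u\,du\le12\varepsilon+6E\int_J|a_u-q|\,du. \tag{3.8}$$

*Moreover, $E\int_0^T|a_t-\bar a_t|dt\to0$ and $E\int_0^T\chi_t\mu_t\,dt\to0$ as $\varepsilon\to0$.*

*Proof.* Put $n=q/|q|$, with $n=0$ if $q=0$. The process $f_u=r_u-\langle n,Z_u\rangle$ is nonnegative, and its drift is

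$$\alpha_u-\langle n,a_u\rangle\le-\mu_u+2|a_u-q|.$$

Apply Itô's formula to the concave function $4\varepsilon(1-\exp(-f/4\varepsilon))$. Its values lie in $[0,4\varepsilon]$ and its derivative lies in $(0,1]$. When $\chi_u=1$ we have $f_u\le4\varepsilon$, so the derivative exceeds $1/3$. This proves (3.8).

The map $\varphi\mapsto G(\cdot,\varphi)$ is continuous into $L^1[0,T]$, and translations converge uniformly on compact subsets of $L^1$. Tightness and the moment bounds therefore give, for $\xi=a$,

$$\lim_{(\varepsilon,u)\to(0,0)}E\int_u^T|\xi_t-\xi_{t-u}|\,dt=0. \tag{3.9}$$

For $t\ge w$ we have $|\xi_t-\bar\xi_t|\le w^{-1}\int_0^{\min\{2w,t\}}|\xi_t-\xi_{t-u}|du$. Hence $E\int_0^T|a_t-\bar a_t|dt\to0$.

Finally, sum (3.8) over the windows with $q=\bar a$, and use $\varepsilon/w\to0$. ∎

**Lemma 3.5.** *Under (N), $\liminf_{\varepsilon\to0}E\int_0^T\chi_t\min\{1,|a_t|\}dt>0$.*

*Proof.* For $\Lambda\ge1$, define $\psi$ by $\psi(\varepsilon)=0$ and $\psi'(r)=\exp(-2\Lambda(r-\varepsilon)/\kappa)$. The drift of $\psi(r_t)$ is

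$$\psi'(r_t)(\alpha_t-2\Lambda h_t^2)\le\Lambda\chi_t\min\{1,|a_t|\}+(|a_t|-\Lambda)^+-\Lambda(1-\chi_t)\psi'(r_t). \tag{3.10}$$

Stop when $|a|$ first exceeds $\Lambda$ or $r$ reaches $\varepsilon+\rho$. Since $r_0=\varepsilon$,

$$\psi(\varepsilon+\rho)\,P(\|r\|_T\ge\varepsilon+\rho,\ \|a\|_T\le\Lambda)\le\Lambda E\int_0^T\chi_t\min\{1,|a_t|\}dt .$$

The number $\psi(\varepsilon+\rho)>0$ does not depend on $\varepsilon$, and $\Lambda,\rho$ are arbitrary. If the lemma failed, we would thus have $\|X-Y^{(\varepsilon)}\|_T\to0$ in probability along a subsequence. The $L^2$-bounded martingales $\sigma M^{(\varepsilon)}$ would then converge to

$$\sigma W_t+\int_0^t(v_s-G(s,X))\,ds .$$

This limit is a martingale, so the integral vanishes identically. Hence $X=Y$ on $[0,T]$, contrary to (N). ∎

### 3.2. Gaussian approximation of a martingale

The following proposition does not use the structure of the ARC. A time change cannot repair a variance deficit that depends on the direction. Instead, we complete each increment with a piece of the next one.

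The proof uses the classical fact that orthogonal continuous martingales with deterministic total quadratic variations have independent Gaussian terminal values (compare [9]). See [8] for other Gaussian approximations through quadratic variation, and [10] for the classical example of a non-adapted construction that beats time changes.

**Proposition 3.6.** *Let $0<16\delta\le w\le1$, and define $J_i$ and $\bar A$ from $w$ as above. Let $M$ be a continuous $\mathbb R^d$-valued martingale with $M_0=0$ and*

$$d\langle M\rangle_t=(I-A_t)dt,\qquad0\preceq A_t\preceq I,\qquad\int_{J_i}\operatorname{tr}A_t\,dt\le\delta\quad(i\ge0).$$

*On an extension of the probability space there is a Brownian motion $B$, independent of $\mathcal F_0$, such that*

$$E\Big[\Big\|B-M-\frac12\int_0^\cdot\bar A_t\,dM_t\Big\|_T^2\Big]^{1/2}\le C_{d,T}\Big(\sqrt{\delta\log(1/\delta)}+(\delta/w)^2\Big).$$

*Proof.* **Step 1.** Repaying the deficit in the next window.

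Define $N$ and $R_t=tI-\langle N\rangle_t$ recursively by $N_0=0$ and

$$dN_t=U_i\,dM_t\quad(t\in J_i),\qquad U_i=(I+R_{iw}/w)^{1/2}.$$

Then $d\langle N\rangle_t=\Sigma_tdt$ with $\Sigma_t=U_i(I-A_t)U_i$. For $t$ in the closure of $J_i$,

$$R_t=\Big(1-\frac{t-iw}w\Big)R_{iw}+U_i\Big(\int_{iw}^tA_s\,ds\Big)U_i .$$

By induction, $0\preceq R_{iw}\preceq2\delta I$ and $I\preceq U_i^2\preceq2I$. Hence

$$0\preceq R_t\preceq4\delta I,\qquad\Sigma_t\preceq2I. \tag{3.11}$$

Also $|U_i-I|\le\delta/w$, so $R_{(i+1)w}=\int_{J_i}A_sds+O(\delta^2/w)$. It follows that $U_i=I+\frac12\bar A_t+O((\delta/w)^2)$ on $J_i$. By Doob's inequality,

$$E\Big[\Big\|N-M-\frac12\int_0^\cdot\bar A_t\,dM_t\Big\|_T^2\Big]^{1/2}\le C(\delta/w)^2. \tag{3.12}$$

**Step 2.** Splitting $N$ into two orthogonal parts.

Put $\tau=16\delta$, $t_j=j\tau$ and $I_j=[t_j,t_{j+1})$. Call a time $t$ good if $\operatorname{tr}A_t\le1/2$. At good times $\Sigma_t\succeq I/2$. Each $I_j$ meets at most two windows, so its other times have measure at most $4\delta<\tau/2$.

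On $I_j$, put $\Theta_t=2R_{t_j}/\tau$ at good times until the good time spent in $I_j$ reaches $\tau/2$. Put $\Theta_t=0$ otherwise. Then $\Theta$ is progressively measurable, and by (3.11),

$$0\preceq\Theta_t\preceq\Sigma_t,\qquad\int_{I_j}\Theta_t\,dt=R_{t_j}.$$

Take an independent Brownian motion $W'$, and define $N'_0=0$ and

$$dN'_t=\Theta_t\Sigma_t^{-1}dN_t+(\Theta_t-\Theta_t\Sigma_t^{-1}\Theta_t)^{1/2}dW'_t,\qquad N''=N-N'.$$

Both coefficients are read as $0$ when $\Theta_t=0$. The square root exists because $\Theta_t\preceq\Sigma_t$. Direct calculation gives $d\langle N'\rangle_t=d\langle N',N\rangle_t=\Theta_tdt$. Therefore

$$\langle N',N''\rangle=0,\qquad d\langle N''\rangle_t=(\Sigma_t-\Theta_t)\,dt .$$

**Step 3.** Reassembling the parts.

Set

$$\xi_j=(N''_{t_{j+1}}-N''_{t_j})+(N'_{t_{j+2}}-N'_{t_{j+1}}).$$

The $\xi_j$ are terminal values of mutually orthogonal continuous martingales. The total quadratic variation of the $j$-th one is

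$$\int_{I_j}\Sigma_t\,dt-R_{t_j}+R_{t_{j+1}}=\tau I .$$

For finitely many deterministic vectors $\lambda_j$, the exponential martingale therefore gives

$$E\Big[\exp\Big(\mathrm i\sum_j\langle\lambda_j,\xi_j\rangle\Big)\Big|\,\mathcal F_0\Big]=\exp\Big(-\frac\tau2\sum_j|\lambda_j|^2\Big).$$

So the $\xi_j$ are independent $\mathcal N(0,\tau I)$ vectors, independent of $\mathcal F_0$. Interpolate their partial sums by independent Brownian bridges to obtain a Brownian motion $B$.

Since $R_0=0$, we have $N'_{t_1}=0$, and hence

$$B_{t_j}=N_{t_j}+(N'_{t_{j+1}}-N'_{t_j}).$$

Thus $\sup_{I_j}|B-N|$ is at most the sum of the oscillations of $B$, $N$ and $N'$ on $I_j$. Each of these processes has covariance rate at most $2I$, so each oscillation exceeds $y\sqrt\tau$ with probability at most $C\exp(-cy^2)$. A union bound over the at most $1+T/\tau$ intervals gives

$$E\|B-N\|_T^2\le C\delta\log(1/\delta).$$

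Together with (3.12), this proves the proposition. ∎

### 3.3. Proof of Theorem 2.3

**Step 1.** Upper bound on $\mathcal W_2$.

Put $\delta=\gamma_\varepsilon\varepsilon^{1-2\eta}$. By Proposition 2.2 (1), $16\delta\le w$ for small $\varepsilon$, and

$$\delta\le C\gamma_\varepsilon^2\varepsilon^\eta,\qquad(\delta/w)^2\le C\gamma_\varepsilon\varepsilon^\eta .$$

Let $\zeta$ be the minimum of $T$ and the first time $t$ at which $\int_{J_i\cap[0,t]}\operatorname{tr}A_sds=\delta$ for some $i$. By (3.5) with $p=9/\eta$,

$$P(\zeta<T)\le(1+T/w)(C_p\gamma_\varepsilon w/\delta)^p\le C\varepsilon^8 .$$

Apply Proposition 3.6 to $M_{t\wedge\zeta}+W_t-W_{t\wedge\zeta}$, and call the resulting Brownian motion $B^{(\varepsilon)}$. On $\{\zeta=T\}$ this modification changes nothing up to time $T$. The complement contributes $O(\varepsilon^2)$ in $L^2$, because all the martingales involved are bounded in $L^4$. Hence

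$$E\Big[\Big\|B^{(\varepsilon)}-M-\frac12\int_0^\cdot\bar A_t\,dM_t\Big\|_T^2\Big]^{1/2}\le C\gamma_\varepsilon\varepsilon^{\eta/3}. \tag{3.13}$$

By (3.5), $\|\bar A_t\|_{L^p}\le C_p\gamma_\varepsilon$. Doob's inequality then gives $E\|B^{(\varepsilon)}-M\|_T^2\le C\gamma_\varepsilon^2$. The process $\hat Y=\mathcal I(Y_0,B^{(\varepsilon)})$ has the law of $Y$, and Gronwall's lemma gives

$$E\|Y^{(\varepsilon)}-\hat Y\|_T^2\le C\gamma_\varepsilon^2. \tag{3.14}$$

The constant and the threshold for $\varepsilon$ depend only on $d,\sigma,h,T,K$ and on bounds for the moments of $\|a\|_T$.

**Step 2.** Lower bound on $\mathcal W_1$.

Put $D=\int_0^T\operatorname{tr}A_tdt$. By (3.5), $\|D\|_{L^2}\le C\gamma_\varepsilon$. By (3.6), Lemmas 3.4 and 3.5, and $\varepsilon=o(\gamma_\varepsilon)$, we have $ED\ge c\gamma_\varepsilon$. The Cauchy–Schwarz inequality then shows that, for a large fixed $L$,

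$$E[D;\|M\|_T\le L]\ge c\gamma_\varepsilon/2 .$$

Let $f(x)=\sqrt{1+|x|^2}$ and $g(t,x)=Ef(x+W_{T-t})$. Then $\nabla^2g\succeq0$ everywhere, and $\nabla^2g\succeq c_LI$ for $t\le T$ and $|x|\le L$, with $c_L>0$. Itô's formula gives

$$Ef(W_T)-Ef(M_T)=\frac12E\int_0^T\operatorname{tr}\big(A_t\nabla^2g(t,M_t)\big)dt\ge c'\gamma_\varepsilon .$$

The left side equals $E\Phi(Y)-E\Phi(Y^{(\varepsilon)})$ for the Lipschitz functional

$$\Phi(\varphi)=f\Big(\sigma^{-1}\Big\{\varphi(T)-\varphi(0)-\int_0^TG(t,\varphi)\,dt\Big\}\Big).$$

This proves the lower bound on $\mathcal W_1$.

**Step 3.** The co-adapted distance.

The process $\hat W=\int(I-2\cdot\mathbf 1\{h_t>1/2\}e_te_t^\top)dW_t$ is an $\{\mathcal F_t\}$-Brownian motion. By (3.3),

$$E|M_T-\hat W_T|^2=4E\int_0^T\min\{h_t,1-h_t\}^2dt\le C\varepsilon .$$

Doob's inequality and Gronwall's lemma give $\mathcal A_\varepsilon\le C\sqrt\varepsilon$.

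For any admissible $\hat W$, the Kunita–Watanabe inequality shows that the covariance rate of $M-\hat W$ in the direction $e_t$ is at least $(1-|1-2h_t|)^2$. Also $\sigma|M_T-\hat W_T|\le(1+KT)\|Y^{(\varepsilon)}-\mathcal I(Y_0,\hat W)\|_T$. Choose $1<u_0<u_1<2$ with $h(u_1)=1/2$. Then

$$\mathcal A_\varepsilon^2\ge cE\int_0^Th_t^2\mathbf 1\{r_t\le u_1\varepsilon\}dt .$$

By (3.2), $\kappa$ times the last expectation is at least

$$(u_1-u_0)\,\varepsilon\,E\int_0^T\mathbf 1\{r_t\le u_0\varepsilon\}\min\{1,|a_t|\}dt-\varepsilon E\int_0^T\chi_t\mu_t\,dt-2\varepsilon^2 .$$

Since $h(u_0)>0$, (3.3) allows us to replace the indicator by $\chi_t$, changing the first expectation by $O(\varepsilon)$. Lemmas 3.4 and 3.5 now give $\mathcal A_\varepsilon^2\ge c\varepsilon$. ∎

## 4. The First-Order Term of the Marginal Error

In view of (3.13), Theorem 2.4 reduces to identifying $\bar A$. We work under its hypotheses. Proposition 2.2 (1) forces $1/2\le\theta<1$.

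### 4.1. Averaging over a window

**Proposition 4.1.** *As $\varepsilon\to0$,*

$$E\int_0^T\big|\gamma_\varepsilon^{-1}\bar A_t-4\chi_t\Pi(a_t)\big|^2dt\to0 .$$

*Proof.* **Step 1.** Averaging the cutoff.

Fix $\lambda\in(0,1)$ and put $Q_t=e_te_t^\top$. On each window use (3.4) with $x=\max\{|\bar a_t|,\lambda\}$, which is known at the start of the window. Multiplying by $Q$ and integrating by parts gives

$$\begin{aligned}\int_{J_i}\chi_t\{h_t-\gamma(\varepsilon x)\}Q_t\,dt={}&\big[\phi_x(r_t)Q_t\big]_{iw}^{(i+1)w}-\int_{J_i}\phi_x(r_t)\,dQ_t-\int_{J_i}\phi'_x(r_t)(\alpha_t-x)Q_t\,dt\\&-2\sigma\int_{J_i}\phi_x'(r_t)h_tQ_t\langle e_t,dW_t\rangle .\end{aligned}$$

Proposition 2.2 gives $\gamma(\varepsilon x)/x\le\gamma_\varepsilon/\lambda$, and Lemma 3.1 gives $|dQ_t/dt|\le4\sqrt{|a_t|\mu_t}/\varepsilon$. Moreover,

$$|\alpha_t-x|\le\mu_t+|a_t-\bar a_t|+\lambda\mathbf 1\{x=\lambda\},\qquad\lambda|\phi_\lambda'|\le\gamma(\varepsilon\lambda).$$

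By (3.3), the stochastic integral has $L^2$ norm at most $C\gamma_\varepsilon\sqrt{\varepsilon w}/\lambda$. Summing over the windows contained in $[0,T]$, we obtain

$$\begin{aligned}&\sum_iE\Big|\int_{J_i}\chi_t\{h_t-\gamma(\varepsilon x)\}Q_t\,dt\Big|\\&\quad\le T\gamma(\varepsilon\lambda)+\frac{C\gamma_\varepsilon}\lambda\Big(\sqrt{\frac\varepsilon w}+E\int_0^T\big\{\chi_t\sqrt{|a_t|\mu_t}+\chi_t\mu_t+|a_t-\bar a_t|\big\}dt\Big).\end{aligned}$$

By Lemma 3.4, the right side is $\gamma_\varepsilon(T\lambda^\theta+o(1))$.

**Step 2.** Replacing the direction.

The functions $y\mapsto\gamma(\varepsilon y)/\gamma_\varepsilon$ are monotone, are bounded by $1+y$, and converge to $y^\theta$. Hence $|\gamma(\varepsilon y)/\gamma_\varepsilon-y^\theta|\le o(1)(1+y^2)$ uniformly in $y>0$. With the last inequality of Lemma 3.1, this gives

$$\big|\gamma_\varepsilon^{-1}\gamma(\varepsilon x)Q_t-\Pi(a_t)\big|\le o(1)(1+x^2)+(\lambda+|a_t-\bar a_t|)^\theta+C(|a_t|\mu_t)^{\theta/2}.$$

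By (3.1) and (3.3), $E\int_0^T|A_t-4\chi_th_tQ_t|dt=O(\varepsilon)=o(\gamma_\varepsilon)$. Put $\xi_t=\chi_t\Pi(a_t)$. Combine these estimates with Step 1 and Lemma 3.4, and let $\varepsilon\to0$ and then $\lambda\to0$. We get

$$E\int_0^T|\gamma_\varepsilon^{-1}\bar A_t-4\bar\xi_t|\,dt\to0. \tag{4.1}$$

**Step 3.** Removing the average.

Fix $\rho\le1$ and let $4\varepsilon\le\rho$. If $\chi_t\ne\chi_{t-u}$, then either $|r_t-r_{t-u}|\ge\rho/2$, or one of $r_t,r_{t-u}$ lies in $(2\varepsilon,\rho]$. By (3.3),

$$E\int_u^T|\chi_t-\chi_{t-u}|\,dt\le C\sqrt u/\rho+C\rho .$$

So $\chi$ satisfies (3.9). Since $\Pi$ is $\theta$-Hölder and $\|a\|_T$ has bounded moments, $\xi$ satisfies (3.9) too. As in Lemma 3.4, $E\int_0^T|\xi_t-\bar\xi_t|dt\to0$.

With (4.1), this proves convergence in $L^1(dt\otimes P)$. Both $\bar A/\gamma_\varepsilon$ and $\xi$ are bounded in $L^4(dt\otimes P)$, so the convergence also holds in $L^2$. ∎

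### 4.2. Proof of Theorem 2.4

By (3.13), Proposition 4.1 and Doob's inequality,

$$B^{(\varepsilon)}=M+2\gamma_\varepsilon\int_0^\cdot\chi_t\Pi(a_t)\,dM_t+o(\gamma_\varepsilon)$$

in $L^2(\Omega;C([0,T];\mathbb R^d))$. We may replace $dM$ by $dW$, because (3.3) and the Cauchy–Schwarz inequality give $E\int_0^T\chi_th_t^2|a_t|^{2\theta}dt\le C\sqrt\varepsilon$. This proves (2.2).

Next, $E|\Xi_T^{(\varepsilon)}|^2=E\int_0^T\chi_t|a_t|^{2\theta}dt$. Under (N), this stays away from $0$ by Lemma 3.5 and Jensen's inequality.

Finally, $D_\omega\Psi$ is bounded and continuous, $(Y_0,M)$ is tight, and $\|M-B^{(\varepsilon)}\|_T/\gamma_\varepsilon$ is bounded in $L^2$. Hence

$$\Psi(Y_0,M)-\Psi(Y_0,B^{(\varepsilon)})=D_\omega\Psi(Y_0,M)(M-B^{(\varepsilon)})+o(\gamma_\varepsilon)\quad\text{in }L^1 .$$

Taking expectations and using (2.2) gives (2.3). ∎

## 5. Bounds on the Marginal Error for Langevin Dynamics

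We now work under Assumption 2.5. By Lemma A.2 and Gronwall's lemma, every moment of $\sup_{j\le t\le j+1}|a_t|$ is bounded uniformly in $j$ and $\varepsilon$. In particular, (3.6) holds on arbitrarily long intervals with one constant.

### 5.1. Proof of the upper bound in Theorem 2.6

Let $p_t$ be the semigroup of $Y$, let $f\in\mathcal H$, and put $s_j=\min\{j,t\}$. Then

$$Ef(Y_t^{(\varepsilon)})-Ef(Y_t)=\sum_{0\le j<t}\Big\{E\,p_{t-s_{j+1}}f(Y^{(\varepsilon)}_{s_{j+1}})-E\,p_{t-j}f(Y_j^{(\varepsilon)})\Big\}.$$

Apply (3.14) on $[j,j+1]$. It gives a process $\hat Y$ with $\hat Y_j=Y_j^{(\varepsilon)}$ and semigroup $p_t$, at $L^2$ distance at most $C\gamma_\varepsilon$ from $Y^{(\varepsilon)}$. The second expectation in the $j$-th term equals $E\,p_{t-s_{j+1}}f(\hat Y_{s_{j+1}})$.

By Lemma A.3, the moment bounds and the Cauchy–Schwarz inequality, the $j$-th term is at most $C\gamma_\varepsilon\exp(-c(t-s_{j+1}))$ in absolute value. Summing over $j$ gives $\mathcal D_\varepsilon(t)\le C\gamma_\varepsilon$. ∎

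### 5.2. Proof of the lower bound in Theorem 2.6

Let $\operatorname{Av}[\xi]$ be the limit of $n^{-1}\int_0^nE\xi_t\,dt$ along a fixed free ultrafilter on $\mathbb N$. All sequences to which we apply it are bounded.

**Step 1.** The processes are often apart.

The Gibbs measures $\pi_i\propto\exp(-\beta F_i)$ are different. Choose a $1$-Lipschitz function $f$ with $|f|\le1$ and $\pi_1(f)-\pi_2(f)=4c_1>0$. By Lemma A.3 and the upper bound,

$$4c_1-C\gamma_\varepsilon\le\operatorname{Av}[f(X)-f(Y^{(\varepsilon)})]\le2\varepsilon+2\operatorname{Av}[1-\chi].$$

By Lemma A.2, there is thus a constant $L$ such that $\operatorname{Av}[\mathbf 1\{2\varepsilon<r\le L\}]\ge c_1$ for all small $\varepsilon$.

**Step 2.** They are often together with different drift terms.

The function $\psi$ in (3.10) is bounded, so the drift of $\psi(r_t)$ has average zero. Hence

$$\Lambda\operatorname{Av}[\chi\min\{1,|a|\}]\ge\Lambda c_1\exp(-2\Lambda L/\kappa)-\operatorname{Av}[(|a|-\Lambda)^+].$$

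Lemma A.2 gives $\operatorname{Av}[|a|^p]\le(Cp)^{p/2}$ for all $p\ge2$. The last term is therefore at most $C\exp(-c\Lambda^2)$. Fixing $\Lambda$ large, we obtain $\operatorname{Av}[\chi\min\{1,|a|\}]\ge c_2>0$.

**Step 3.** The missing variance shows in the marginals.

Uniformly in time, $E|a_t-a_s|\le C\sqrt{t-s}$ for $0\le t-s\le1$. Apply (3.8) on consecutive intervals of length $\sqrt\varepsilon$, taking for $q$ the value of $a$ at the left endpoint. This gives $\operatorname{Av}[\chi\mu]\le C\varepsilon^{1/4}$. By (3.6) and Step 2,

$$\operatorname{Av}[\operatorname{tr}A]\ge c_2\gamma_\varepsilon$$

for small $\varepsilon$.

Put $f_0(y)=\langle y,\nabla F_2(y)\rangle$, which is a multiple of a function in $\mathcal H$. Itô's formula for $|Y_t|^2$ and $|Y^{(\varepsilon)}_t|^2$ gives

$$\operatorname{Av}[f_0(Y)]=\frac d\beta,\qquad\operatorname{Av}[f_0(Y^{(\varepsilon)})]=\frac{d-\operatorname{Av}[\operatorname{tr}A]}\beta .$$

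These averages differ by at least $c_2\gamma_\varepsilon/\beta$. Hence $\limsup_{t\to\infty}\mathcal D_\varepsilon(t)\ge c\gamma_\varepsilon$. ∎

## A. Appendix

### A.1. Proof of Proposition 2.2

The function $H$ of (3.7) is nonincreasing, and a change of variables gives

$$\gamma(x)=x\int_0^\infty\exp(-xs)H(s)\,ds=\int_0^\infty\exp(-s)H(s/x)\,ds,\qquad S^{-1}(s)-1=\kappa\int_s^\infty H(s')^2ds'. \tag{A.1}$$

Both monotonicity statements follow, as does $\gamma(x)\ge H(1/x)/2$.

(1) For every $L$, the Cauchy–Schwarz inequality gives $\gamma(x)\le xL+\sqrt x\,(\int_L^\infty H^2)^{1/2}$. Since $H\in L^2$, we get $\gamma(x)=o(\sqrt x)$.

Let $h'$ be Hölder of exponent $k-1\in(0,1]$. Then $h(u+y)+h(u-y)-2h(u)\le Cy^k$ for $y\ge0$. As $h\ge0$, it follows that $h(u+y)\le2h(u)+Cy^k$.

Put $u_*=S^{-1}(1/x)$ and $h_*=h(u_*)$. For small $x$, the interval $[u_*,u_*+h_*^{1/k}]$ lies in $(1,2)$, and on it $h\le Ch_*$ and $xS\le1$. By (2.1) and $\gamma(x)\ge h_*/2$,

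$$\gamma(x)\ge c\max\{h_*,\ xh_*^{1/k-1}\}\ge cx^{k/(2k-1)} .$$

(2), (3) Karamata's Abelian theorem [1, Section 1.7] says that if $H$ is regularly varying at infinity with index $-\theta>-1$, then $\gamma(x)\sim\Gamma(1-\theta)H(1/x)$. In case (2),

$$S(1+u)\sim\frac{u^{1-2k}}{\kappa c_0^2(2k-1)},\qquad H(s)\sim c_0\big(\kappa c_0^2(2k-1)s\big)^{-\theta}.$$

In case (3), $S(1+u)\sim u^2/(4\sigma^2h(1+u)^2)$ and $\log S(1+u)\sim2/u$. Therefore $H(s)\sim1/(\sigma\sqrt s\log s)$. Both claims follow.

(4) Suppose that $\gamma(x)=O(x^\vartheta)$ with $\vartheta>k/(2k-1)$. Then $H(s)=O(s^{-\vartheta})$. By (A.1), $S^{-1}(s)-1=O(s^{1-2\vartheta})$, and hence $H(s)=O(s^{-k(2\vartheta-1)})$.

Above its fixed point $k/(2k-1)$, the iterates of $\vartheta\mapsto k(2\vartheta-1)$ tend to infinity. So $H$ is integrable and $\gamma(x)=O(x)$, which contradicts (1). ∎

### A.2. Lemmas from earlier work

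**Lemma A.1** (Garsia–Neveu; [4, VI.99]). *Let $D$ be a continuous, adapted, nondecreasing process on $[s,t]$ with $D_s=0$, and let $\xi\ge0$. Suppose that $E[D_t-D_\tau|\mathcal F_\tau]\le E[\xi|\mathcal F_\tau]$ for every stopping time $\tau$ with values in $[s,t]$. Then $\|D_t\|_{L^p}\le p\|\xi\|_{L^p}$ for $p\ge1$.*

**Lemma A.2** ([13, Lemma A.4]). *Under Assumption 2.5, for $p\ge2$ and each of $\xi=X,Y,Y^{(\varepsilon)}$,*

$$E|\xi_t|^p\le\exp(-mpt/2)\,E|\xi_0|^p+\Big\{\frac2m\Big(\frac{d+p-2}\beta+b\Big)\Big\}^{p/2}.$$

**Lemma A.3** ([6, Theorem 2.2], combined with [13, Lemma A.14]). *Under Assumption 2.5, let $p_t$ be the semigroup of $X$ or of $Y$. There are $c,C>0$ such that, for all $f\in\mathcal H$,*

$$|p_tf(x)-p_tf(y)|\le C\exp(-ct)\,|x-y|\,(1+|x|^2+|y|^2).$$

*In particular, $Ef(X_t)\to\pi_1(f)$ and $Ef(Y_t)\to\pi_2(f)$ as $t\to\infty$.*
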